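# MINIMAX ESTIMATION OF A DENSITY AND ITS DERIVATIVES ON THE POSITIVE SEMI-AXIS BY STRONGLY MIXING DATA: WORST-CASE RATES FOR CLASSES OF GIVEN ENTROPY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $L^1$ estimation of a probability density on $[0,\infty)$ that belongs to a known class of given metric entropy. For independent data, entropy of order $\varepsilon^{-D}$ guarantees the rate $n^{-1/(D+2)}$. We consider stationary data with strong mixing coefficients at most $e^{-a(k)}$, where $a$ is nondecreasing, varies regularly with index less than one and grows at least logarithmically. We prove that the minimax risk of the least favourable class has the exact order
$$n^{-1/(D+2)}+\Big(\sum_{k\le n}a(k)/k\Big)^{-1/D}.$$
For the $r$-th derivative, under an $L^1$ bound on the derivative of order $s>r$, this rate is raised to the power $1-r/s$. Thus polynomial strong mixing of any order guarantees only the rate $(\log n)^{-2/D}$ for the density, whereas absolute regularity with summable coefficients preserves the independent rate. For coefficients $k^{-\theta+o(1)}$, $\theta\ge1$, we also find the exact exponent of the worst-case risk over classes of $M$ densities. Consistency breaks down at $\log M\sim\theta\log^2n/(2\log2)$.

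**AMS Subject Classification:** 62G07, 62C20, 60G10.

## 1. INTRODUCTION

Nonparametric estimators of a probability density function (pdf) and of its derivatives were first studied for independent identically distributed (i.i.d) data; see [3] for derivatives and [8] for gamma kernels on $[0,\infty)$. Many of them keep their rate when independence is replaced by strong mixing. For convolution kernels, summable mixing coefficients preserve the order of the integrated variance [21, Ch. 1]. Gamma kernels for dependent data were treated in [6]. Markovich [18] considered the gamma kernel estimator of the derivative. She argued that its mean integrated squared error (MISE) keeps the order $n^{-4/7}$ if $\int_1^\infty\alpha(\tau)^\upsilon d\tau<\infty$ for some $\upsilon\in(0,1)$.

Each of these results concerns one estimator and one type of class. For i.i.d data there is a general principle, due to Le Cam [14], Birgé [5] and Yatracos [26]; see [25] for converse results. A class with metric entropy $H(\varepsilon)$ can be estimated with the accuracy $\varepsilon$ that solves $H(\varepsilon)=n\varepsilon^2$. Coupling [2] carries bounds of this kind over to absolutely regular sequences [12], [15], [24].

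Under strong mixing there is no dimension-free coupling [10], and one usually combines a moment or tail inequality with a union bound. With polynomial mixing this covers polynomially many functions [1], [21, Ch. 6]. With coefficients $\exp(-k^\gamma)$ it leads to the effective sample size $n^{\gamma/(\gamma+1)}$ [20], or to the restriction $H(\varepsilon)\lesssim(n\varepsilon)^\gamma$ by the inequality of [19]. Median-of-means kernel estimators for strongly mixing data were recently studied in [16]. We know of no lower bound that tells whether such losses are unavoidable. This paper determines what entropy guarantees under strong mixing.

### 1.1. Contributions of this paper

Theorem 2.1 gives the exact order of the minimax $L^1$ risk for the least favourable class with entropy $\varepsilon^{-D}$. It covers the pdf and its derivatives, and all mixing rates that satisfy condition (A) below. Among these rates, the i.i.d rate of estimation is guaranteed if and only if the coefficients are of order at most $\exp(-ck^{D/(D+2)})$ for some $c>0$. Under polynomial mixing, no estimator does better than a power of $1/\log n$ on one fixed class of smooth pdfs.

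Theorem 2.2 describes the transition for coefficients $k^{-\theta+o(1)}$, $\theta\ge1$. At the level of exponents, the equation $H(\varepsilon)=n\varepsilon^2$ is replaced in the worst case by
$$H(\varepsilon)=\frac{\theta}{2\log2}\big(\log^2n-\log^2(\varepsilon^{-2})\big).$$

The upper bound goes beyond the union bound. We follow the set of wrongly estimated expectations through a hierarchy of medians, and show by a Hilbert space covariance inequality that it shrinks at every scale. The lower bound uses many independent renewal sequences whose long runs produce only a small maximal correlation.

### 1.2. Practical motivation

Strong mixing is a standard assumption for positive time series such as insurance claims and rainfall. Many procedures search a large model, for example a long list of candidate pdfs or a large number of parallel series. Our results show how large the model may be if only the strong mixing coefficients are controlled. Geometrically mixing sequences, such as the autoregressive and Metropolis–Hastings examples of [18], retain the i.i.d rate of Theorem 2.1. With polynomial mixing it matters greatly whether the assumption is strong mixing or absolute regularity.

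### 1.3. Theoretical background

Let $\{X_t\}_{t\in\mathbb Z}$ be strictly stationary with marginal law $P$ and pdf $f$ on $[0,\infty)$. For two $\sigma$-fields put
$$\alpha(\mathcal A,\mathcal B)=\sup_{E\in\mathcal A,\,E'\in\mathcal B}|\Pr(E\cap E')-\Pr(E)\Pr(E')|.$$
Let $\beta(\mathcal A,\mathcal B)$ be the coefficient of absolute regularity and $\rho(\mathcal A,\mathcal B)$ the maximal correlation. Both are at least $\alpha(\mathcal A,\mathcal B)$ [7]. We write $\alpha(k),\beta(k),\rho(k)$ for the coefficients between $\sigma(X_t,t\le0)$ and $\sigma(X_t,t\ge k)$.

Denote by $\mathcal S(a)$ the set of stationary sequences with $\alpha(k)\le e^{-a(k)}$ for all $k\ge1$. We assume the following.

**(A)** *The sequence $a(k)$ is positive, nondecreasing and regularly varying with index $\gamma\in[0,1)$, and $\liminf_k a(k)/\log k>0$.*

Put
$$\Lambda(x)=\sum_{1\le k\le x}\frac{a(k)}k .$$
We use standard facts on regular variation [4, Section 1.5]. If $\gamma>0$, then $\Lambda(n)\sim a(n)/\gamma$. If $\gamma=0$, then $\Lambda$ is slowly varying and $a(n)=o(\Lambda(n))$. If $a(k)\sim\theta\log k$, then $\Lambda(n)\sim\frac\theta2\log^2n$.

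For a class $\mathcal F$ of pdfs, $H(\varepsilon,\mathcal F)$ is the logarithm of the smallest size of an $\varepsilon$-net in $L^1$ with centres in $\mathcal F$. The minimax risk for the $r$-th derivative is
$$R_{n,r}(\mathcal F,a)=\inf_{\hat g}\ \sup\ \mathsf E\|\hat g-f^{(r)}\|_1 .$$
Here $\hat g$ is based on $X_1,\dots,X_n$, and the supremum is over all sequences in $\mathcal S(a)$ with $f\in\mathcal F$.

We need four known facts.

* If $\xi,\zeta\in[0,K]$ are measurable with respect to $\mathcal A$ and $\mathcal B$, then $|\mathrm{cov}(\xi,\zeta)|\le K^2\alpha(\mathcal A,\mathcal B)$. Hence, for $0\le\varphi\le1$,
$$\mathrm{var}\Big(\frac1\ell\sum_{t=1}^\ell\varphi(X_t)\Big)\le\frac1\ell\Big(1+2\sum_{k<\ell}\alpha(k)\Big).\tag{1.1}$$
* If $\xi,\zeta$ are Hilbert space valued, measurable with respect to $\mathcal A$ and $\mathcal B$, and $\|\xi\|,\|\zeta\|\le K$, then
$$|\mathsf E\langle\xi,\zeta\rangle-\langle\mathsf E\xi,\mathsf E\zeta\rangle|\le10K^2\alpha(\mathcal A,\mathcal B).\tag{1.2}$$
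This is [11, Lemma 2.2], a consequence of Grothendieck's inequality.
* If the $\sigma$-fields $\mathcal A_i\vee\mathcal B_i$ are independent, then by [9] (see also [7, Section 5])
$$\rho\Big(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i\Big)=\sup_i\rho(\mathcal A_i,\mathcal B_i).\tag{1.3}$$
* For $g$ in the Sobolev space $W^{s,1}(0,\infty)$ and $0\le r<s$, the Landau–Kolmogorov inequality [13] gives
$$\|g^{(r)}\|_1\le C_s\|g\|_1^{1-r/s}\|g^{(s)}\|_1^{r/s}.\tag{1.4}$$

All our pdf estimators use the minimum distance rule of [26] in the form of [17]. Let $f_1,\dots,f_M$ be an $\varepsilon$-net of $\mathcal F$, and put $E_{jk}=E_{kj}=\{f_j>f_k\}$ for $j<k$. Given estimates $\hat P(E)$ of probabilities, let $\hat f$ be an $f_j$ that minimizes
$$\max_{k\ne j}\Big|\int_{E_{jk}}f_j-\hat P(E_{jk})\Big|.$$
Fix $i$ with $\|f-f_i\|_1\le\varepsilon$. If all $P(E_{ik})$, $k\ne i$, are estimated within $\varepsilon$, the criterion is at most $3\varepsilon/2$ for $f_i$, and so for $\hat f$. Since $\|f_i-f_j\|_1=2|\int_{E_{ij}}(f_i-f_j)|$, it follows that $\|\hat f-f_i\|_1\le6\varepsilon$. Therefore
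$$\mathsf E\|\hat f-f\|_1\le7\varepsilon+2\Pr\Big(\max_{k\ne i}|\hat P(E_{ik})-P(E_{ik})|>\varepsilon\Big).\tag{1.5}$$

The following benchmark includes i.i.d data. It is essentially known [15], [26], and a short proof is given in the Appendix.

**Theorem 1.1.** *For every $\Sigma<\infty$ there is $C$ with the following property. If $\varepsilon\in(0,1]$ and*
$$n\varepsilon^2\ge C\big(1+H(\varepsilon,\mathcal F)+\log(1/\varepsilon)\big),$$
*then some estimator $\hat f\in\mathcal F$ satisfies $\mathsf E\|\hat f-f\|_1\le C\varepsilon$ for all stationary sequences with $f\in\mathcal F$ and $\sum_k\beta(k)\le\Sigma$.*

## 2. Main Results

### 2.1. Estimation of many expectations by dependent data

By (1.5), we have to estimate many expectations at once. In this subsection the observations may take values in any measurable space. All functions $\varphi$ take values in $[0,1]$, and $P\varphi=\mathsf E\varphi(X_1)$. A *rule* assigns an estimate $\hat P\varphi$ to every $\varphi$.

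For $\gamma>0$ an exponential bound for a single function is enough.

**Lemma 2.1.** *Let (A) hold with $\gamma>0$. There is $C$ such that, whenever $K\ge1$, $\varepsilon\in(0,1]$, $n\ge CK\varepsilon^{-2}$ and $a(n)\ge CK$, some rule satisfies*
$$\Pr(|\hat P\varphi-P\varphi|>\varepsilon)\le e^{-K}$$
*for all $\varphi$ and all sequences in $\mathcal S(a)$.*

For $\gamma=0$ the next lemma handles far more functions than the reciprocal of its error probability.

**Lemma 2.2.** *Let (A) hold with $\gamma=0$, and let $0<\vartheta<\min\{1,\liminf_k a(k)/\log k\}$. Let $\varepsilon_n\in(0,1]$ and $M_n\in\mathbb N$. Suppose there is $\lambda<1$ such that, for every fixed $p>0$ and all large $n$,*
$$\log2\cdot\log M_n+\Lambda\big(\varepsilon_n^{-2/\vartheta}a(n)^p\big)\le\lambda\Lambda(n).\tag{2.1}$$
*Then for all large $n$ some rule satisfies*
$$\Pr\Big(\max_{i\le M_n}|\hat P\varphi_i-P\varphi_i|>\varepsilon_n\Big)\le e^{-a(n)/2}$$
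*for all $\varphi_1,\dots,\varphi_{M_n}$ and all sequences in $\mathcal S(a)$.*

The first rule is a median of block means, with the blocks in a Cantor-like arrangement borrowed from [19]. The second is an iterated median, as in the remedian of [22].

### 2.2. Minimax risk of the density and of its derivatives

Fix $A,D,Q>0$ and an integer $s\ge1$. Let $\mathfrak C$ be the collection of all classes $\mathcal F\subset W^{s,1}(0,\infty)$ of pdfs such that
$$\sup_{f\in\mathcal F}\|f^{(s)}\|_1\le Q,\qquad H(\varepsilon,\mathcal F)\le A\varepsilon^{-D}\quad\text{for all }\varepsilon>0 .$$

**Theorem 2.1.** *Let (A) hold and let $0\le r<s$ be an integer. Then, as $n\to\infty$,*
$$\sup_{\mathcal F\in\mathfrak C}R_{n,r}(\mathcal F,a)\asymp\Big(n^{-1/(D+2)}+\Lambda(n)^{-1/D}\Big)^{1-r/s}.\tag{2.2}$$
*Moreover, there is a class $\mathcal F^*\in\mathfrak C$ of infinitely differentiable pdfs, not depending on $n$, $r$ or $a$, such that for all large $n$*
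$$R_{n,r}(\mathcal F^*,a)\ge c\,\Lambda(n)^{-(1-r/s)/D}.\tag{2.3}$$
*The constants depend only on $A,D,Q,s$ and $a$.*

The properties of $\Lambda$ listed in Section 1.3 give the following consequence.

**Corollary 2.1.** *Under (A), the left side of (2.2) has the i.i.d order $n^{-(1-r/s)/(D+2)}$ if and only if $\liminf_k a(k)k^{-D/(D+2)}>0$. If $a(k)\sim\theta\log k$ with $\theta>0$, its order is $(\log n)^{-2(1-r/s)/D}$.*

Since $\mathcal S(a)$ shrinks as $a$ grows, geometric mixing also gives the i.i.d order.

For polynomial mixing we can locate the transition precisely. No smoothness is assumed in the next theorem.

**Theorem 2.2.** *Let (A) hold with $a(k)\sim\theta\log k$, $\theta\ge1$, and put $c_\theta=\theta/(2\log2)$. Let $M_n\ge2$ and $\log M_n/\log^2n\to c$.*

*(a) If $0\le c<c_\theta$, then*
$$\sup_{|\mathcal F|\le M_n}R_{n,0}(\mathcal F,a)=n^{-\frac12\sqrt{1-c/c_\theta}+o(1)}.$$

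*(b) If $c>c_\theta$, this supremum is at least $1/8$ for all large $n$.*

*(c) The supremum of $R_{n,0}(\mathcal F,a)$ over the classes with $H(\varepsilon,\mathcal F)\le A\log^2(2/\varepsilon)$, $0<\varepsilon\le2$, equals*
$$n^{-(4+A/c_\theta)^{-1/2}+o(1)}.$$

**Remark 2.1.** The upper bounds hold for every class of the given size, and the lower bounds for the least favourable ones. Particular classes can be easier. For example, the estimators of [21, Ch. 1] keep the i.i.d rate on $L^2$ Sobolev balls over a bounded interval when the coefficients are summable. The class $\mathcal F^*$ uses the whole semi-axis, and our loss is $L^1$, so there is no conflict with MISE bounds for kernel estimators. As usual in minimax bounds, the least favourable sequence depends on $n$. Our estimators use $\mathcal F$ and $a$, and we make no claim about their computational cost.

### 2.3. Example of a strong mixing process

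The lower bounds rest on a sequence that has small maximal correlations and yet stays in an atypical state for a long time with fairly large probability. Fix any $\kappa>1/\log2$ if $\gamma=0$, and put $\kappa=5$ if $\gamma>0$.

**Lemma 2.3.** *Let (A) hold. There is $C_*$ such that for every integer $\ell\ge1$ there is a stationary $\{0,1\}$-valued sequence $\{W_t\}$ with the following properties.*

1. *$\Pr(W_0=1)\le1/3$.*
2. *For all $n\ge\ell$,*
$$\Pr(W_1=\dots=W_n=1)\ge\exp\{-\kappa(\Lambda(n)-\Lambda(\ell))-C_*a(n)\}.$$
3. *Let $\delta=\ell^{-1/2}$. Given $\{W_t\}$, let $Y_t\in\{-1,1\}$ be independent with means $\delta W_t$. Then $\{Y_t\}$ has $\rho(k)\le e^{-a(k)}$ for all $k\ge1$.*

By (1.3), any number of independent copies of $\{Y_t\}$ together still form a sequence in $\mathcal S(a)$. There is no such property for $\beta(k)$. With enough copies, one of them imitates a sequence with a different mean throughout the sample.

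To place this example on the semi-axis, list the points of $\{-1,1\}^M$ as $y(0),\dots,y(2^M-1)$. Let $\chi$ and $f_0$ be infinitely differentiable pdfs with compact supports in $(0,1)$ and $(0,\infty)$, respectively. For $w\in(0,1]$, $h>0$ and $j\le M$ put
$$f_j(x)=(1-w)f_0(x)+\frac{w}{2^Mh}\sum_{v=0}^{2^M-1}\Big(1+\frac\delta2y_j(v)\Big)\chi\Big(\frac xh-v\Big).\tag{2.4}$$

**Lemma 2.4.** *Let (A) hold, $1\le\ell\le n$ and $\delta=\ell^{-1/2}$. If*
$$\log(M-1)\ge\kappa(\Lambda(n)-\Lambda(\ell))+C_*a(n),\tag{2.5}$$
*then for every integer $r\ge0$*
$$R_{n,r}(\{f_1,\dots,f_M\},a)\ge\tfrac18\,w\delta h^{-r}\|\chi^{(r)}\|_1 .$$

## 3. Comparison of independent and dependent data

Table 1 lists the worst-case $L^1$ rates. The last column takes $r=1$, $s=3$ and $D=1/3$, the entropy exponent of three times differentiable pdfs on an interval. Its i.i.d rate is the square root of the MISE rate $n^{-4/7}$ considered in [18].

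| Data | Density | First derivative, $s=3$, $D=1/3$ |
|---|---|---|
| i.i.d, or $\sum\beta(k)\le\Sigma$ | $n^{-1/(D+2)}$ | $n^{-2/7}$ |
| $a(k)\asymp k^\gamma$, $\gamma\ge D/(D+2)$ | $n^{-1/(D+2)}$ | $n^{-2/7}$ for $\gamma\ge1/7$ |
| $a(k)\asymp k^\gamma$, $0<\gamma<D/(D+2)$ | $n^{-\gamma/D}$ | $n^{-2\gamma}$ for $\gamma<1/7$ |
| $a(k)\sim\theta\log k$, any $\theta>0$ | $(\log n)^{-2/D}$ | $(\log n)^{-4}$ |

*Table 1: Order of the minimax risk for the least favourable class in $\mathfrak C$.*

For $\theta>1/\upsilon$, the sequences in the last row satisfy $\sum_k\alpha(k)^\upsilon<\infty$. Hence this condition does not ensure that an arbitrary class can be estimated at its i.i.d rate, or even at a polynomial rate.

## 4. APPENDIX

### Proof of Theorem 1.1

Let $K=\lceil1+H(\varepsilon,\mathcal F)+\log(1/\varepsilon)\rceil$. Take $K$ blocks of length $\ell=\lceil C_0\varepsilon^{-2}\rceil$, separated by gaps of length $\ell$. They fit into the sample if $C$ is large. Let $\hat P(E)$ be a median of the block frequencies of $E$.

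By (1.1), for large $C_0$ each frequency errs by more than $\varepsilon$ with probability at most $(2e)^{-4}$. Berbee's lemma [2] provides independent copies of the blocks, each of which differs from the original with probability at most $\beta(\ell)\le\Sigma/\ell$. The probability that at least $K/4$ copies differ is at most $4\Sigma/\ell$.

For a fixed $E$, the probability that at least $K/4$ copies err is at most $2^K(2e)^{-K}=e^{-K}$. So the probability in (1.5) is at most $4\Sigma/\ell+e^{H(\varepsilon,\mathcal F)-K}\le C\varepsilon$. ∎

### Proof of Lemma 2.1

Call a block *bad* if the mean of $\varphi$ over it differs from $P\varphi$ by more than $\varepsilon$. Since $\gamma>0$, the numbers $e^{-a(k)}$ are summable. By (1.1), for large $C_0$ a block of length $\ell=\lceil C_0\varepsilon^{-2}\rceil$ is bad with probability at most $e^{-6}$.

Put $g_j=\min\{k:a(k)\ge12\cdot2^j\}$. A pattern of level $0$ is one block. A pattern of level $j+1$ consists of two patterns of level $j$ separated by a gap of length $g_j$. Let $N_j\le2^j$ be the number of bad blocks in a pattern of level $j$, and let $z_j=\mathsf Ee^{6N_j}$. Then $z_0\le2$ and
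$$z_{j+1}\le z_j^2+e^{12\cdot2^j}\alpha(g_j)\le z_j^2+1\le2z_j^2 .$$
Hence $2z_j\le4^{2^j}$, and
$$\Pr(N_j\ge2^{j-1})\le(4e^{-3})^{2^j}\le e^{-2^j}.$$
Choose $J$ with $K\le2^J<2K$. A median of the block means in a pattern of level $J$ has the required error probability.

It remains to fit the pattern into the sample. The inverse of $a$ varies regularly with index $1/\gamma$, so $g_{j+1}/g_j\to2^{1/\gamma}>2$. The length of the pattern is therefore at most
$$2^J\ell+\sum_{j<J}2^{J-j}g_j\le2K\ell+C_1g_J .$$
For large $C$ we have $2K\ell\le n/2$. By regular variation we also have $a(\lfloor n/(2C_1)\rfloor)\ge24K$, so that $C_1g_J\le n/2$. ∎

### Proof of Lemma 2.2

**Step 1: the rule.** Choose an integer $b\ge1$ and $\eta\in(0,1/4)$ such that
$$\omega=\frac{b(1-3\eta)}{(b+3)(1+\eta)}>\lambda .$$
Put
$$m=2^{b+2},\qquad L_0=\lceil C_0\varepsilon_n^{-2/\vartheta}\rceil,\qquad L_j=(2m)^jL_0,\qquad\alpha_j=e^{-a(L_j)}.$$
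The sequence $a$ is slowly varying and unbounded. So for large $C_0$ and all $j\ge0$,
$$a(L_{j+1})\le(1+\eta/2)a(L_j),\qquad20\cdot2^mm^4\le\alpha_j^{-\eta/4}.\tag{4.1}$$

An interval of level $j$ consists of $L_j$ consecutive times. An interval of level $j+1$ is cut into $2m$ intervals of level $j$, and the $m$ odd-numbered ones are its *children*. The children are separated by gaps of length at least $L_j$.

On an interval of level $0$ we estimate $P\varphi$ by the sample mean. On an interval of higher level we take a median of the estimates on its children. The rule is the estimate on $\{1,\dots,L_J\}$, where $J=\max\{j:L_j\le n\}$.

Put $j_0=\lceil\log_2a(n)\rceil$, $j_1=\lceil\log_2(4/\eta)\rceil$ and $J_1=J-j_1$. For large $n$ we have $L_{j_0}\le\varepsilon_n^{-2/\vartheta}a(n)^{b+4}$. Thus (2.1) gives
$$\log2\cdot\log M_n+\Lambda(L_{j_0})\le\lambda\Lambda(n).\tag{4.2}$$
Since $\Lambda$ is slowly varying, (4.2) implies $L_{j_0}=o(n)$. Hence $j_0<J_1$ for large $n$, and $L_{J_1}\asymp n$.

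For an interval $I$, let $S(I)$ be the random set of those $i\le M_n$ for which the estimate of $P\varphi_i$ on $I$ errs by more than $\varepsilon_n$. If $I$ has positive level, every element of $S(I)$ belongs to $S(I')$ for at least $m/2=2^{b+1}$ children $I'$.

**Step 2: one function.** Suppose that nonnegative numbers $z_j$ satisfy
$$z_{j+1}\le m^2(z_j^2+\alpha_j),\qquad j\ge j'.\tag{4.3}$$
Then $x_j=2m^2z_j$ satisfies $x_{j+1}\le\max\{x_j^2,4m^4\alpha_j\}$. By (4.1), both $4m^4\alpha_j$ and $\alpha_j^{2-2\eta}$ are at most $\alpha_{j+1}^{1-\eta}$. Induction gives
$$z_j\le x_j\le\max\big\{x_{j'}^{\,2^{j-j'}},\ \alpha_j^{1-\eta}\big\},\qquad j\ge j'.\tag{4.4}$$

Let $\pi_j=\max_i\Pr(i\in S(I))$ for $I$ of level $j$. An error on $I$ requires errors on two children, so $\pi_j$ satisfies (4.3) with $j'=0$. By (1.1), the variance of the sample mean at level $0$ is at most $CL_0^{-\vartheta}$. Hence $2m^2\pi_0\le e^{-1}$ if $C_0$ is large. As $2^{j_0}\ge a(n)$, (4.4) yields
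$$\pi_j\le\alpha_j^{1-\eta},\qquad j_0\le j\le J.\tag{4.5}$$

**Step 3: intersection of two random sets.** Let $S,S'\subset\{1,\dots,M_n\}$ be random sets, measurable with respect to $\sigma$-fields with mixing coefficient at most $\alpha$. Suppose that $|S|,|S'|\le u$ always, and that $\Pr(i\in S')\le\pi$ for all $i$. Their indicator vectors have Euclidean norm at most $\sqrt u$. By (1.2),
$$\mathsf E|S\cap S'|\le\sum_i\Pr(i\in S)\Pr(i\in S')+10\alpha u\le(\pi+10\alpha)u .\tag{4.6}$$

**Step 4: the error sets shrink.** Put $u_{j_0}=M_n$ and $u_{j+1}=u_j\alpha_j^{b(1-3\eta)}$. Call an interval $I$ of level $j\ge j_0$ *bad* if $|S(I)|>u_j$, and let $q_j$ be the probability of this event. We claim that
$$q_j\le\alpha_j^{\eta/2},\qquad j_0\le j\le J.\tag{4.7}$$
Clearly $q_{j_0}=0$. Assume (4.7) for some $j<J$, and let $I$ have level $j+1$.

For each collection $\mathcal C$ of $2^\nu$ children of $I$, $0\le\nu\le b$, define a set $S^*(\mathcal C)$ as follows.

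* For a single child $I'$, it is $S(I')$ if $I'$ is not bad, and empty otherwise.
* For $\nu\ge1$, split $\mathcal C$ into its earlier half $\mathcal C'$ and its later half $\mathcal C''$. Put $S^*(\mathcal C)=S^*(\mathcal C')\cap S^*(\mathcal C'')$ if this set has at most $u_j\alpha_j^{\nu(1-2\eta)}$ elements. Otherwise put $S^*(\mathcal C)=\emptyset$ and say that $\mathcal C$ *overflows*.

The set $S^*(\mathcal C)$ depends only on the data in $\mathcal C$. It always has at most $u_j\alpha_j^{\nu(1-2\eta)}$ elements, and it contains a given $i$ with probability at most $\pi_j$. By (4.6), (4.5) and Markov's inequality, $\mathcal C$ overflows with probability at most
$$(\pi_j+10\alpha_j)/\alpha_j^{1-2\eta}\le11\alpha_j^\eta .$$

Suppose that no collection overflows and at most one child is bad. Then each $i\in S(I)$ lies in $S(I')$ for at least $2^b$ children that are not bad. Hence it lies in $S^*(\mathcal C)$ for some $\mathcal C$ of size $2^b$. There are at most $2^m$ collections, so by (4.1)
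$$|S(I)|\le2^mu_j\alpha_j^{b(1-2\eta)}\le u_{j+1}.$$
Consequently,
$$q_{j+1}\le m^2(q_j^2+\alpha_j)+11\cdot2^m\alpha_j^\eta\le\alpha_j^{3\eta/4}\le\alpha_{j+1}^{\eta/2}.$$
This proves (4.7).

**Step 5: the error set becomes empty.** By (4.1),
$$\Lambda(L_{j+1})-\Lambda(L_j)\le a(L_{j+1})\log(2m)\le(1+\eta)(b+3)\log2\cdot a(L_j).$$
Sum over $j_0\le j<J_1$ and use (4.2). This gives
$$\log2\cdot\log u_{J_1}\le\log2\cdot\log M_n-\omega\big(\Lambda(L_{J_1})-\Lambda(L_{j_0})\big)\le(\lambda-\omega+o(1))\Lambda(n).$$
So $u_{J_1}<1$ for large $n$.

Let $z_j=\Pr(S(I)\ne\emptyset)$ for $I$ of level $j$. By (4.7) and (4.1), $2m^2z_{J_1}\le\alpha_{J_1}^{\eta/4}$. The numbers $z_j$ satisfy (4.3), because a nonempty $S(I)$ requires two children with nonempty sets. Since $2^{j_1}\ge4/\eta$, (4.4) gives
$$z_J\le\max\{\alpha_{J_1},\alpha_J^{1-\eta}\}.$$
Finally, $a(L_{J_1})\sim a(L_J)\sim a(n)$, so $z_J\le e^{-a(n)/2}$ for large $n$. ∎

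### Proof of Lemma 2.3

**Step 1: a renewal sequence.** Take $\kappa_1\in(1/\log2,\kappa)$ if $\gamma=0$, and $\kappa_1=4$ if $\gamma>0$. The sequence $\psi(l)=\sup_{m\ge l}a(m)/m$ is nonincreasing, and $\psi(l)\sim a(l)/l$ because $\gamma<1$. For a large constant $B$ put
$$v_l=\kappa_1\psi(\max\{l,\ell\})+\frac Bl+Ba(\ell)\mathbf 1\{l=1\},\qquad\Phi(m)=\sum_{l=1}^mv_l .$$
Extend $\Phi$ linearly between the integers. It is increasing and concave with $\Phi(0)=0$, and hence subadditive. Until $B$ is fixed in Step 5, constants $C$ do not depend on $B$, $\ell$ or $k$.

We have $\Phi(m)\ge B\log(m+1)$, and (A) gives $a(\ell)\ge c\log\ell$. So for large $B$ and all $\ell$,
$$\sum_{m\ge1}(m+1)e^{-\Phi(m)/4}\le\frac12,\qquad e^{-\Phi(1)}\le\frac1{2\ell}.\tag{4.8}$$
With $k'=\max\{1,k-1\}$ we also have, for large $B$,
$$\Phi(k')\ge4a(k)+B-C,\qquad k\ge1.\tag{4.9}$$
To see this, start from
$$\Phi(k')\ge B+Ba(\ell)+\kappa_1(\Lambda(k')-\Lambda(\ell))_+ .$$
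Fix an integer $N$ with $\kappa_1\int_{1/N}^1x^{\gamma-1}dx>4$. If $k\le N\ell$, then $4a(k)\le Ca(\ell)\le Ba(\ell)$. If $k>N\ell$, regular variation gives $\kappa_1(\Lambda(k')-\Lambda(k/N))\ge4a(k)-C$. This proves (4.9).

Let $\mathcal R\subset\mathbb Z$ be a stationary renewal set whose gaps $\tau$ satisfy
$$\Pr(\tau>m)=T(m):=e^{-\Phi(m)},\qquad m\ge0 .$$
Put $u(m)=\Pr(\tau=m)$, $\mu=\mathsf E\tau=\sum_{m\ge0}T(m)$ and $W_t=\mathbf 1\{t\notin\mathcal R\}$. By (4.8), $\mu\le3/2$. Hence $\Pr(W_0=1)=1-1/\mu\le1/3$, which is property 1.

**Step 2: the renewal function.** Let $U(m)=\Pr(m\in\mathcal R\mid0\in\mathcal R)$ for $m\ge0$, and $U(m)=0$ for $m<0$. Put $V=U-1/\mu$.

The differences $c_m=U(m)-U(m-1)$ have the generating function $1/\hat T(z)$, where $\hat T(z)=\sum_{m\ge0}T(m)z^m$. The norm $\|\sum b_mz^m\|=\sum|b_m|e^{\Phi(m)/4}$ is submultiplicative, and $\|\hat T-1\|\le1/2$ by (4.8). The geometric series gives $\|1/\hat T-1\|\le1$. Since $\sum c_m=1/\mu$, we have $V(m)=-\sum_{l>m}c_l$ for $m\ge0$. For $m<0$ we have $|V(m)|\le1$. Therefore
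$$|V(m)|\le e^{-\Phi((m+1)_+)/4},\qquad m\in\mathbb Z.\tag{4.10}$$

**Step 3: reduction to the nearest renewals.** Let $\xi$ be a function of $(Y_t)_{t\le0}$ and $\zeta$ a function of $(Y_t)_{t\ge k}$, both with mean zero and variance one. Put
$$\sigma=\min\{i\ge0:-i\in\mathcal R\},\qquad\sigma'=\min\{j\ge0:k+j\in\mathcal R\},$$
$$x_i=\mathsf E(\xi\mid\sigma=i),\qquad y_j=\mathsf E(\zeta\mid\sigma'=j).$$
Since $\Pr(\sigma=i)=T(i)/\mu$,
$$\sum_iT(i)x_i=0,\qquad\sum_iT(i)x_i^2\le2 .\tag{4.11}$$

The noise hides short runs, in the sense that
$$|x_i|\le3,\qquad i\le\ell .\tag{4.12}$$
Indeed, let $G_i$ be the event that $-i,\dots,0$ all belong to $\mathcal R$. By (4.8), $\Pr(G_i)=(1-T(1))^i/\mu\ge1/3$. The law of $(Y_t)_{t\le0}$ given $\sigma=i$ has the density $\prod_{-i<t\le0}(1+\delta Y_t)$ with respect to its law given $G_i$. The second moment of this density is $(1+\delta^2)^i\le e$. So $x_i^2\le e\,\mathsf E(\xi^2\mid G_i)\le3e<9$. The bounds (4.11) and (4.12) also hold for $y_j$.

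Given $(\sigma,\sigma')$, the variables $\xi$ and $\zeta$ are independent with means $x_\sigma$ and $y_{\sigma'}$. Either there is no renewal in $\{1,\dots,k-1\}$, or there is a first one $1+p$ and a last one $k-1-q$. Thus
$$\mu\Pr(\sigma=i,\sigma'=j)=u(i+j+k)+\sum_{p,q\ge0}u(i+1+p)\,U(k-2-p-q)\,u(j+1+q).$$
Put $\bar x_p=\sum_iu(i+1+p)x_i$, and define $\bar y_q$ in the same way. Then $\mu\,\mathsf E\xi\zeta=\Sigma_1+\Sigma_2$, where
$$\Sigma_1=\sum_{i,j\ge0}u(i+j+k)x_iy_j,\qquad\Sigma_2=\sum_{p,q\ge0}U(k-2-p-q)\bar x_p\bar y_q .$$

**Step 4: bounds for the two sums.** If $k=1$, then $\Sigma_2=0$. Let $k\ge2$. By (4.11), $\sum_p\bar x_p=0$, so we may replace $U$ by $V$ in $\Sigma_2$. Since $u(i+1+p)\le T(i)$, the Cauchy–Schwarz inequality gives $\bar x_p^2\le2T(p)$, and likewise $\bar y_q^2\le2T(q)$. By (4.10), the subadditivity of $\Phi$ and (4.8),
$$|\Sigma_2|\le2e^{-\Phi(k-1)/4}\Big(\sum_{p\ge0}e^{-\Phi(p)/4}\Big)^2\le5e^{-\Phi(k')/4}.$$

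In $\Sigma_1$ write $m=i+j+k-1$. At most $m+1$ pairs $(i,j)$ correspond to each $m$. We distinguish three kinds of terms.

(i) *The term $m=0$.* It occurs only for $k=1$. By (4.11), $x_0=-\sum_{i\ge1}T(i)x_i$, so $x_0^2\le2(\mu-1)$. The same holds for $y_0$. By (4.8), this term is at most $2(\mu-1)\le e^{-\Phi(1)/4}$ in absolute value.

(ii) *The terms with $m\ge1$ and $\min\{i,j\}\le\ell$.* By (4.11) and (4.12), $|x_iy_j|\le3\sqrt{2/T(m)}$. Also $u(m+1)\le T(m)$. These terms contribute at most
$$5\sum_{m\ge k'}(m+1)e^{-\Phi(m)/2}\le3e^{-\Phi(k')/4}.$$

(iii) *The terms with $i,j>\ell$.* Here $m>2\ell$. We have $u(m+1)\le v_{m+1}T(m)$, and concavity gives $T(i)T(j)\ge e^{-2\Phi(m/2)}$. By the Cauchy–Schwarz inequality and (4.11), these terms contribute at most
$$2\Big(\sum_{m\ge k',\,m>2\ell}(m+1)v_{m+1}^2e^{-2(\Phi(m)-\Phi(m/2))}\Big)^{1/2}.\tag{4.13}$$
For $m>2\ell$ we have $v_{m+1}\le CB\,a(m+1)/(m+1)$. Moreover $\kappa_1\int_{1/2}^1x^{\gamma-1}dx>1$; for $\gamma=0$ this is the inequality $\kappa_1\log2>1$. Hence there is $\eta>0$ such that
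$$\Phi(m)-\Phi(m/2)\ge\frac B2+\kappa_1\int_{m/2}^m\psi(\lceil x\rceil)\,dx\ge\frac B2+(1+\eta)a(m+1)-C .$$
Now $a(m+1)\ge a(k)$, and $\sum_ma(m)^2e^{-2\eta a(m)}/m<\infty$ by (A). So (4.13) is at most $CBe^{-B/2}e^{-a(k)}$.

**Step 5: conclusion.** Step 4 and (4.9) give
$$|\mathsf E\xi\zeta|\le C\big(e^{-B/4}+Be^{-B/2}\big)e^{-a(k)}.$$
Fix $B$ so large that the factor before $e^{-a(k)}$ is at most one. This proves property 3.

Finally, $\Pr(W_1=\dots=W_n=1)\ge T(n)/\mu$. For $n\ge\ell$,
$$\Phi(n)\le Ba(\ell)+B(1+\log n)+\kappa_1\ell\psi(\ell)+\kappa_1\sum_{\ell<l\le n}\psi(l).$$
The first three terms are $O(a(n))$, uniformly in $\ell\le n$. Also $\kappa_1\psi(l)\le\kappa a(l)/l$ for all but finitely many $l$. This proves property 2. ∎

### Proof of Lemma 2.4

Fix $j\le M$. For $i\ne j$ let $W^{(i)}$ be independent copies of the sequence of Lemma 2.3, and put $W^{(j)}_t=1$ for all $t$. Generate $Y^{(i)}$ from $W^{(i)}$ as in that lemma, independently for different $i$. Then $Y^{(j)}$ is i.i.d with mean $\delta$. The other sequences have mean $\delta p_0$, where $p_0=\Pr(W_0=1)\le1/3$.

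Put $p_1=1/(2(1-p_0))\le3/4$. Keep each $Y_t^{(i)}$ with probability $p_1$. Otherwise replace it by an independent sign with mean $-p_1p_0\delta/(1-p_1)\in[-1,0]$. The resulting vector $Z_t\in\{-1,1\}^M$ has independent coordinates. Coordinate $j$ has mean $\delta/2$ and the others have mean zero. Thus
$$\Pr(Z_t=y)=2^{-M}(1+\delta y_j/2).$$

With probability $1-w$ draw $X_t$ from $f_0$. Otherwise draw it from $h^{-1}\chi(x/h-v)$, where $Z_t=y(v)$. All these randomizations are independent over $t$. The sequence $\{X_t\}$ is stationary with marginal pdf $f_j$, and it belongs to $\mathcal S(a)$ by (1.3).

Now let $j$ be uniform on $\{1,\dots,M\}$, and reveal the array $(W_t^{(i)})_{i\le M,\,1\le t\le n}$ to the statistician. Given this array, the law of the sample does not depend on $j$. By symmetry, the posterior law of $j$ is uniform on
$$\mathcal J=\{i:W_1^{(i)}=\dots=W_n^{(i)}=1\}.$$
By (2.5) and Lemma 2.3, each $i\ne j$ belongs to $\mathcal J$ independently with probability at least $1/(M-1)$. So $\Pr(|\mathcal J|\ge2)\ge1-e^{-1}>1/2$.

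Any two of the functions $f_i^{(r)}$ are at $L^1$ distance $\Delta=\frac12w\delta h^{-r}\|\chi^{(r)}\|_1$. If $|\mathcal J|\ge2$, the triangle inequality shows that the posterior risk of any estimator is at least $\Delta/2$. Hence the minimax risk is at least $\Delta/4$. ∎

### Proof of Theorem 2.1

**Upper bound.** Put $\varepsilon=\varepsilon_n=C_1(n^{-1/(D+2)}+\Lambda(n)^{-1/D})$ with a large constant $C_1$. Let $n$ be so large that $\varepsilon\le1$. Take an $\varepsilon$-net of $\mathcal F$ with at most $M_n=\lfloor\exp(A\varepsilon^{-D})\rfloor$ elements.

If $\gamma>0$, apply Lemma 2.1 with
$$K=1+A\varepsilon^{-D}+\log(1/\varepsilon)\le(1+A+1/D)\varepsilon^{-D}.$$
Since $a(n)\asymp\Lambda(n)$, its conditions hold for large $C_1$. By the union bound, the probability in (1.5) is at most $\varepsilon$.

If $\gamma=0$, take $C_1$ so large that $\log M_n\le\Lambda(n)$. For fixed $p$, the number $\varepsilon^{-2/\vartheta}a(n)^p$ is bounded by a fixed power of $\Lambda(n)$. As $\Lambda(x)=x^{o(1)}$, the second term in (2.1) is $o(\Lambda(n))$. So (2.1) holds with $\lambda=3/4$, and the probability in (1.5) is at most $e^{-a(n)/2}$. This is $o(\varepsilon)$, because $\Lambda(n)\le a(n)(1+\log n)\le Ca(n)^2$.

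In both cases $\mathsf E\|\hat f-f\|_1\le9\varepsilon$ for large $n$, uniformly over $\mathfrak C$. Since $\hat f\in\mathcal F$, (1.4) and Jensen's inequality give $\mathsf E\|\hat f^{(r)}-f^{(r)}\|_1\le C\varepsilon^{1-r/s}$.

**Proof of (2.3).** Choose $f_0$ with $\|f_0^{(s)}\|_1\le Q/2$, and put $A'=2^{-D-1}A$. Let $\mathcal F_l$ be the family (2.4) with
$$\delta=1,\qquad w=2^{-l},\qquad h=\big(2w\|\chi^{(s)}\|_1/Q\big)^{1/s},\qquad M=M(l)=\lfloor\exp(A'2^{lD})\rfloor .$$
Its members satisfy $\|f^{(s)}\|_1\le Q$ and $\|f-f_0\|_1\le2^{1-l}$. For a large $l_0$ put
$$\mathcal F^*=\{f_0\}\cup\bigcup_{l\ge l_0}\mathcal F_l .$$

The pdf $f_0$ and the families $\mathcal F_l$ with $2^{1-l}>\varepsilon$ form an $\varepsilon$-net. If there is no such $l\ge l_0$, the net has one element. Otherwise let $l$ be the largest one. For large $l_0$ the size of the net is at most
$$1+lM(l)\le\exp(2A'2^{lD})\le\exp(A\varepsilon^{-D}).$$
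Hence $\mathcal F^*\in\mathfrak C$.

Given $n$, take the smallest $l\ge l_0$ for which $M(l)$ satisfies (2.5) with $\ell=1$. Since $a(n)=O(\Lambda(n))$, we have $2^{lD}\le C\Lambda(n)$. Lemma 2.4 gives
$$R_{n,r}(\mathcal F^*,a)\ge c\,2^{-l(1-r/s)}\ge c'\Lambda(n)^{-(1-r/s)/D}.$$

**The i.i.d term.** This is the usual hypercube argument. Let $\chi_1\ne0$ be infinitely differentiable and supported in $(0,1)$, with $\int\chi_1=0$ and $|\chi_1|\le1$. Put
$$\varepsilon=n^{-1/(D+2)},\qquad m=\lfloor A\varepsilon^{-D}\rfloor,\qquad h=(\varepsilon\|\chi_1^{(s)}\|_1/Q)^{1/s}.$$
Let $g$ be a smooth compactly supported pdf equal to $1/2$ on $[1,2]$. Let $T$ be a multiple of $mh$ so large that $g_T(x)=g(x/T)/T$ satisfies $\|g_T^{(s)}\|_1\le Q/2$.

Cut $[T,2T]$ into $m$ equal parts, and each part into cells $[z,z+h]$. On every cell add $\pm\frac\varepsilon{2T}\chi_1((x-z)/h)$ to $g_T$, using one sign for each part. The resulting $2^m$ pdfs satisfy $\|f^{(s)}\|_1\le Q$, and their mutual distances are at most $\varepsilon$. So they form a class in $\mathfrak C$.

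Changing one sign gives a squared Hellinger distance of at most $C\varepsilon^2/m\le C'/n$. It changes $f^{(r)}$ only on the corresponding part, by $\varepsilon h^{-r}\|\chi_1^{(r)}\|_1/m$ in $L^1$. Assouad's lemma [23, Section 2.7] for i.i.d data, which belong to $\mathcal S(a)$, gives a risk of at least $c\varepsilon h^{-r}=c'\varepsilon^{1-r/s}$. Together with (2.3), this is the lower bound in (2.2). ∎

### Proof of Theorem 2.2

Here $\gamma=0$ and $\Lambda(x)\sim c_\theta\log2\cdot\log^2x$. We first establish two statements for $0<b<1/2$ and $\log M_n/\log^2n\to c$.

*(U) If $c/c_\theta+4b^2<1$, every class with an $n^{-b}$-net of size at most $M_n$ has risk at most $9n^{-b}$ for large $n$.*

Indeed, for $\varepsilon_n=n^{-b}$ the left side of (2.1) equals $(c/c_\theta+4b^2/\vartheta^2+o(1))\Lambda(n)$. Since $\theta\ge1$, we may take $\vartheta$ close to $1$, and then (2.1) holds. Also $e^{-a(n)/2}=n^{-\theta/2+o(1)}\le n^{-b}$. Now apply Lemma 2.2 and (1.5).

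*(L) If $c/c_\theta+4b^2>1$, the family (2.4) with $M=M_n$, $w=h=1$ and $\delta=\ell^{-1/2}$, $\ell=\lceil n^{2b}\rceil$, has risk at least $\delta/8\sim n^{-b}/8$ for large $n$.*

Indeed, the right side of (2.5) equals $(\kappa\log2\cdot c_\theta(1-4b^2)+o(1))\log^2n$. So (2.5) holds if $\kappa$ is close to $1/\log2$, and Lemma 2.4 applies.

For $c>0$, part (a) follows from (U) and (L) by letting $b$ tend to $\frac12\sqrt{1-c/c_\theta}$. For $c=0$, the upper bound follows from (U). The lower bound is then the two-point bound of order $n^{-1/2}$ for i.i.d data.

In part (b), condition (2.5) holds with $\ell=1$ if $\kappa$ is close to $1/\log2$. Lemma 2.4 with $w=h=1$ gives the bound $1/8$.

In part (c) put $b_0=(4+A/c_\theta)^{-1/2}$. For $b<b_0$ apply (U) with $c=Ab^2$. For $b_0<b<1/2$ apply (L) with $M_n=\lfloor\exp(A\log^2(4/\delta))\rfloor$, so that again $c=Ab^2$. All distances within this family equal $\delta/2$, so it satisfies the required entropy bound. Letting $b\to b_0$ completes the proof. ∎
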